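# Sharp bounds on the savings from idling in the single-round Distributed Quasi Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Distributed Quasi Newton method (DQN) with idling, each of $n$ networked nodes works at a given iteration only with some probability. We determine how many activations this can save in the limit of high accuracy. We treat the single-round variant of DQN, which has no diagonal correction, with step sizes at most one, excluding the undamped full step on bipartite networks. Activation probabilities and penalty parameters may depend arbitrarily on the node and the iteration, provided that they are fixed in advance and the activations are independent. We bound the worst-case error from below by an effective resistance whose conductances are set by the nodes' workloads. In particular, no schedule brings the worst-case error after $K$ iterations below order $1/K$. On a class of scalar quadratic problems the constant in the bound is sharp, and it is attained without idling. On that class, idling therefore cannot save any fixed fraction of the busiest node's load, and a common activation probability cannot save any fixed fraction of the total load. For smooth strongly convex costs we find the least total load up to constant factors. Unequal activation rates can save a factor of order $n$, and no more.

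## I. Introduction

**Context and motivation.** Consider $n$ nodes that minimize the sum of their local convex costs over a connected network. The DQN method [3] takes approximate Newton steps on a penalty reformulation with parameter $\alpha$. It converges linearly to a point at distance $O(\alpha)$ from the solution.

Building on hybrid gradient methods [5] and on the first order scheme in [2], Krklec Jerinkić, Jakovetić, Krejić and Bajović [1] let each node work at iteration $k$ with probability $p_k$. They prove that DQN keeps its limit if $p_k\to1$ fast enough, and that it keeps an R-linear rate if $1-p_k$ decays geometrically. Their evidence for savings is a simulated comparison with standard DQN at the same fixed $\alpha$. They leave the size of the savings unquantified, and they propose exact convergence as a further goal.

This paper asks how much can be gained by the best possible choice of who works when. We measure the error from the true solution, as the experiments in [1] do, and we let the designer tune the penalty parameters and step sizes along with the activations.

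**Contributions.** Our results concern DQN with correction matrix $\mathbb L_k=0$, step sizes at most one, independent activations, and schedules that do not depend on the costs. They are asymptotic as the target error $\delta$ tends to zero on a fixed network. They include the configuration $\mathbb L_k=0$, $\theta=0$, $\varepsilon=1$ simulated in [1], on every non-bipartite network.

Let $N_i$ be the expected number of activations of node $i$. Give each link its weight $w_{ij}$ times the harmonic mean of $N_i$ and $N_j$ as a conductance. Let $\mathcal R(N)$ be the largest energy of an electrical flow whose sources and sinks have size at most one.

1. On a class of scalar quadratic problems, every schedule has worst-case error at least $(1-o(1))\,c\,\mathcal R(N)$, with an explicit constant $c$ (Theorem III.6).
2. On the same class, DQN with all nodes always active and decreasing penalty parameters attains this bound, including the constant (Theorem IV.2). Thus the mechanism of [1] has no worst-case advantage over retuning the penalty parameters, whatever the sequence $p_k$.
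3. For smooth strongly convex costs, the least total number of activations is of order $\mathcal R^*/\delta$, where $\mathcal R^*$ is the infimum of $\mathcal R$ over loads of average one. Without idling it is of order $\mathcal R(\mathbf 1)/\delta$. The ratio $\mathcal R(\mathbf 1)/\mathcal R^*$ lies in $[1,n]$. It equals one on vertex-transitive networks and is of order $n$ on a barbell (Section V).

The barrier comes from the second order scaling. The corresponding first order method can be tuned to need only $O(\log^2(1/\delta))$ iterations.

On the technical side, the Hessian scaling turns each local step into an exponential waiting time of a random walk. The error then bounds the second moment of an occupation time of that walk. The main difficulty is to bound this moment sharply from below when the walk may change arbitrarily at every step.

**Brief literature review.** The closest lower bound that we know is Theorem 3 of Koloskova et al. [6]. It shows that decentralized gradient descent with a fixed weight matrix and a constant step size needs about $1/\delta$ iterations. Versini, Mangold and Dieuleveut [7] expand the constant-step bias to first order, and Pathak and Wainwright [8] describe the biased fixed points of proximal local steps. These results fix the step size. They cannot extend to arbitrary tunings of first order methods, because Berahas et al. [9] obtain exact convergence by inserting more and more averaging rounds. Methods with additional state, such as EXTRA [10], also avoid the bias and lie outside our setting.

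Several ideas below have earlier sources. That few exponential phases force a large variance goes back to Aldous and Shepp [11]. Our mixing lemma uses the sorting argument of Nedić et al. [12]. Decreasing the penalty parameter is classical and is used for Network Newton in [4]. Giving bottlenecks a larger share of a budget underlies fastest mixing processes [13], [14], where the barbell is a standard example, and the link sampling in [15]. To our knowledge, the lower bound over all schedules, its sharp constant, and the resulting formula for the value of idling are new.

**Paper organization.** Section II gives the model and preliminaries. Section III proves the lower bound, and Section IV constructs matching schedules. Section V derives the savings and gives examples. Section VI concludes.

## II. Model and preliminaries

### A. Optimization–network model

The $n\ge2$ nodes minimize $\sum_i f_i(x)$ over $x\in\mathbb R^p$. Denote the solution by $\bar x^*$.

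**Assumption A1.** Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $x$, where $0<\mu<L$.

**Assumption A2.** The network is connected, undirected and simple, with edge set $E$. The matrix $W$ is symmetric and stochastic with positive diagonal. For $i\neq j$, we have $w_{ij}>0$ exactly when $\{i,j\}\in E$.

Fix $\zeta,R_0>0$. A *problem* consists of the costs and a deterministic initial point with $\|x_i^0-\bar x^*\|\le R_0$ for all $i$. Put
$$\mathcal B=\{\phi\in\mathbb R^n:\ \mathbf 1^\top\phi=0,\ \|\phi\|_\infty\le1\}.$$
We use two classes of problems.

- The class $\mathcal F$ contains the problems that satisfy A1 and $\max_i\|\nabla f_i(\bar x^*)\|\le\zeta$.
- For fixed $0<t<h$, the class $\mathcal Q$ contains the scalar problems
$$f_i(x)=\tfrac12(h+t\psi_i)x^2+\zeta\phi_ix,\qquad \psi,\phi\in\mathcal B .$$
Their solution is $\bar x^*=0$.

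If $h=(L+\mu)/2$ and $t=(L-\mu)/2$, then $\mathcal Q$ embeds in $\mathcal F$ in every dimension. It suffices to give all nodes the cost $\frac h2\|\cdot\|^2$ in the other coordinates and to start those coordinates at zero.

### B. DQN with a general idling schedule

Fix the splitting parameter $\theta\ge0$ of DQN, and define
$$d_i=(1+\theta)(1-w_{ii}),\qquad D=\operatorname{diag}(d_i),\qquad \bar d=\frac1n\sum_id_i,\qquad \pi_i=\frac{d_i}{n\bar d}.$$
Write $d_{\min}$ and $d_{\max}$ for the extreme values of $d_i$. Let $\|z\|_D^2=\sum_id_i\|z_i\|^2$ and $\mathcal L=I-W$, and let $\lambda$ be the largest eigenvalue of $D^{-1}\mathcal L$.

A *schedule* consists of a horizon $K$ and, for $0\le k<K$, probabilities $p_i^k\in[0,1]$, penalty parameters $\alpha_i^k\ge0$ and step sizes $\varepsilon_k\in(0,\bar\varepsilon]$. It may depend on the network and the class, but not on the problem. If $p_i^k=0$, we set $\alpha_i^k=0$ without loss of generality.

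**Algorithm 1: DQN with a general idling schedule.** For $k=0,\dots,K-1$, each node $i$ does the following.

1. Draw $\xi_i^k\in\{0,1\}$ with mean $p_i^k$, independently of all other draws.
2. If $\xi_i^k=0$, set $x_i^{k+1}=x_i^k$.
3. Otherwise, exchange estimates with the active neighbors and set
$$x_i^{k+1}=x_i^k-\varepsilon_k\big(d_iI+\alpha_i^k\nabla^2f_i(x_i^k)\big)^{-1}\Big[\frac{\alpha_i^k}{p_i^k}\nabla f_i(x_i^k)+\sum_{j\ne i}w_{ij}\xi_j^k(x_i^k-x_j^k)\Big].$$

The choice $p_i^k=p_k$, $\alpha_i^k=\alpha$, $\varepsilon_k=\varepsilon$ gives Algorithm 3 of [1] with $\mathbb L_k=0$. Probabilities in $\{0,1\}$ give every deterministic sequence of active sets.

**Assumption A3.** We have $0<\bar\varepsilon\le1$ and $\bar\varepsilon\lambda<2$.

Recall that $\lambda\le2/(1+\theta)$, with equality only on bipartite networks. So the second condition excludes only the case $\bar\varepsilon=1$, $\theta=0$ on a bipartite network. Assumptions A2 and A3 hold throughout.

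The *load* of node $i$ and the *error* of a schedule on a class $\mathcal C$ are
$$N_i=\sum_{k<K}p_i^k,\qquad \mathcal E(\mathcal C)=\sup_{\mathcal C}\ \max_i\big(\mathbb E\|x_i^K-\bar x^*\|^2\big)^{1/2}.$$

### C. Resistance and mixing

For a positive vector $N$, let $\mathcal L(N)$ be the Laplacian with conductances
$$c_{ij}=w_{ij}\,\frac{2N_iN_j}{N_i+N_j},\qquad\text{and let}\qquad \mathcal R(N)=\max_{\phi\in\mathcal B}\phi^\top\mathcal L(N)^{+}\phi .$$
Here $^+$ denotes the pseudoinverse. Note that $\mathcal L(\mathbf 1)=\mathcal L$.

A *flow* is an antisymmetric function $J_{ij}$ on the links, and its divergence at $i$ is $\sum_jJ_{ij}$. Thomson's principle [16, Ch. 2] states that
$$\phi^\top\mathcal L(N)^+\phi=\min\Big\{\sum_{\{i,j\}\in E}J_{ij}^2/c_{ij}:\ J\text{ has divergence }\phi\Big\}.\tag{1}$$

**Lemma II.1.**

(a) The function $\mathcal R$ is convex and nonincreasing in each coordinate, and $\mathcal R(cN)=\mathcal R(N)/c$ for $c>0$.

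(b) If $\ell>0$ and $\sum_i\ell_i=n$, then $\mathcal R(\ell)\ge n/8$.

(c) If $v_i\in\mathbb R^p$ and $\sum_id_iv_i=0$, then
$$\Big(\sum_id_i\|v_i\|\Big)^2\le8d_{\max}^2\,\mathcal R(\ell)\,v^\top(\mathcal L(\ell)\otimes I)v.$$

*Proof.* (a) We have $\phi^\top\mathcal L(N)^+\phi=\max_v\,(2\phi^\top v-v^\top\mathcal L(N)v)$. The harmonic mean is concave, increasing and homogeneous of degree one.

(b) Take $\phi\in\mathcal B$ with at least $n-1$ entries equal to $\pm1$. Then $\phi^\top\mathcal L(\ell)\phi\le2\sum_Ew_{ij}(\ell_i+\ell_j)\le2n$. By the Cauchy–Schwarz inequality, $\mathcal R(\ell)\ge(n-1)^2/(2n)\ge n/8$.

(c) For scalar $v_i$, let $a_i=\operatorname{sign}v_i$ and $\phi_i=d_i(a_i-\pi^\top a)/(2d_{\max})$. Then $\phi\in\mathcal B$, and
$$\sum_id_i|v_i|=2d_{\max}\phi^\top v\le2d_{\max}\big(\mathcal R(\ell)\,v^\top\mathcal L(\ell)v\big)^{1/2}.$$
In general, apply this to $\langle v_i,Z\rangle$ for a standard Gaussian vector $Z$. Take expectations, using Jensen's inequality and $\mathbb E|\langle v_i,Z\rangle|\ge\frac34\|v_i\|$. $\square$

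Let $\mathcal L_k$ be the Laplacian with weights $w_{ij}p_i^kp_j^k$, and put $P_k=I-\varepsilon_kD^{-1}\mathcal L_k$. This matrix is stochastic and reversible with respect to $\pi$. Since $\mathcal L_k\preceq\mathcal L\preceq\lambda D$,
$$\|P_kz\|_D^2\le\|z\|_D^2-\varepsilon_k(2-\varepsilon_k\lambda)\,z^\top\mathcal L_kz.\tag{2}$$
A *cut* is a nonempty proper set $U$ of nodes. Define
$$c_k(U)=\varepsilon_k\sum_{i\in U,\,j\notin U}w_{ij}p_i^kp_j^k,\qquad c_0=\frac{d_{\min}}{4n}.$$

**Lemma II.2.** There is a $\vartheta<1$, independent of the schedule, with the following property. If a set of iterations satisfies $\sum_kc_k(U)\ge c_0$ for every cut $U$, then the product of their matrices $P_k$, in any order, shrinks $\|z-(\pi^\top z)\mathbf 1\|_D$ by at least the factor $\vartheta$.

*Proof.* Normalize $z$ so that its smallest entry is $0$ and its largest is $1$. Sorting the entries gives a cut $U$ with $\min_Uz-\max_{U^c}z\ge1/n$. Applying $P_k$ keeps all entries in $[0,1]$. It lowers $\min_Uz$, and raises $\max_{U^c}z$, by at most $c_k(U)/d_{\min}$.

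Hence the gap is at least $1/(2n)$ as long as the accumulated sum of the $c_k(U)$ is below $c_0$. Consider the steps up to and including the one at which this sum reaches $c_0$. By (2), they lower $\|z\|_D^2$ by at least $(2-\bar\varepsilon\lambda)c_0/(4n^2)$, and the later steps do not raise it. The mean $\pi^\top z$ is preserved, and initially $\|z-(\pi^\top z)\mathbf 1\|_D^2\le n\bar d$. The claim follows. $\square$

## III. Lower bound analysis

The main result of this section is Theorem III.6. Subsection A converts the error into a bound on the second moment of an occupation time. Subsection B shows that an accurate schedule must mix quickly. Subsection C extracts a flow of small energy from the schedule, and Subsection D applies Thomson's principle to it.

Fix a schedule and write $\mathcal E=\mathcal E(\mathcal Q)$. Dividing the costs by $h$ and multiplying the penalty parameters by $h$ leaves the iterates unchanged. We may therefore take $h=1$, replacing $t$ and $\zeta$ by $t/h$ and $\zeta/h$. Put
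$$V=\frac{2\mathcal E}{t\zeta}.$$

### A. A random walk representation

For $f_i(x)=\frac12h_ix^2+g_ix$, independence of the draws shows that the means $m^k=\mathbb Ex^k$ satisfy
$$m_i^{k+1}=(1-\varepsilon_k)m_i^k+\frac{\varepsilon_k}{d_i+\alpha_i^kh_i}\big[d_im_i^k-(\mathcal L_km^k)_i-\alpha_i^kg_i\big].\tag{3}$$

Consider a walker that starts at level $K$, at a node drawn from $\pi$, and descends to level $0$. From node $i$ at level $k+1$, it passes to level $k$ as follows.

- With probability $1-\varepsilon_k$, it stays at $i$ and no time elapses.
- With probability $\varepsilon_k$, it waits at $i$ for an exponential time of mean $\alpha_i^k/d_i$. It then moves to $j\neq i$ with probability $w_{ij}p_i^kp_j^k/d_i$, and otherwise stays.

Its transition matrix is $P_k$. Let $T$ be its total waiting time and $i(s)$ its position at time $s<T$. We kill the walker at an independent exponential time $\sigma$ of mean one. For $\phi\in\mathcal B$, define
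$$X_s=\int_0^s\phi_{i(r)}\,dr,\qquad X=X_{\min(\sigma,T)}.$$

**Lemma III.1.** We have $\mathbb EX^2\le V$ for every $\phi\in\mathcal B$. Moreover, $\mathbb P(\sigma>T)\le\mathcal E/R_0$.

*Proof.* If $\tau$ is exponential with mean $\alpha/d$, then
$$\mathbb Ee^{-h_i\tau}=\frac{d}{d+\alpha h_i},\qquad \mathbb E\int_0^\tau e^{-h_is}ds=\frac{\alpha}{d+\alpha h_i}.$$
Let $H_s=\int_0^sh_{i(r)}dr$ and $x^0=x_0\mathbf 1$. Induction on the level, using (3), gives the Feynman–Kac formula
$$\pi^\top m^K=\mathbb E\Big[x_0e^{-H_T}-\int_0^Te^{-H_s}g_{i(s)}\,ds\Big].\tag{4}$$
The same formula gives $m_i^k$ if the walker starts from node $i$ at level $k$.

Taking $h_i=1$, $g=0$ and $x_0=R_0$ proves the second claim.

Now take $h_i=1\pm t\phi_i$, $g=\zeta\phi$ and $x_0=0$. Both problems belong to $\mathcal Q$. Since $\mathbb P(\sigma>s)=e^{-s}$, formula (4) becomes
$$\pi^\top m^K_\pm=-\zeta\,\mathbb E\int_0^{\min(\sigma,T)}e^{\mp tX_s}\phi_{i(s)}\,ds=\pm\frac\zeta t\,\mathbb E\big[e^{\mp tX}-1\big].$$
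The expectations are finite because $|X|\le\sigma$ and $t<1$. Subtracting the two identities gives
$$2\mathcal E\ge\frac{2\zeta}t\,\mathbb E[\cosh(tX)-1]\ge t\zeta\,\mathbb EX^2.\qquad\square$$

Let $\nu_i^k$ be the probability that the walker reaches level $k$ alive and at node $i$. Given this event, let $u_i^k$ be the mean of the part of $X$ that remains to be accumulated. By (4), $u^k$ is also the mean iterate for the *reference problem*
$$f_i(x)=\tfrac12x^2-\phi_ix,\qquad x^0=0.$$
Define
$$b_i^k=\frac{\alpha_i^k}{d_i+\alpha_i^k},\qquad\kappa_i^k=\varepsilon_kb_i^k,\qquad\kappa^k=\sum_i\kappa_i^k .$$
A live walker at node $i$ is killed between levels $k+1$ and $k$ with probability $\kappa_i^k$.

**Lemma III.2.** For every $\phi\in\mathcal B$,
$$\sum_{k,i}\nu_i^{k+1}\varepsilon_k\Big[(b_i^k\phi_i)^2+\frac{1-b_i^k}{d_i}\Big(\sum_{j\neq i}w_{ij}p_i^kp_j^k(u_i^k-u_j^k)^2-\frac{(\mathcal L_ku^k)_i^2}{d_i}\Big)\Big]\le V.\tag{5}$$
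The expression in large parentheses is nonnegative. In addition, for all $i$ and $k$,
$$\nu_i^k\,|u_i^k|^3\le12V.\tag{6}$$

*Proof.* Reveal the history of the walker one level at a time. The conditional means of $X$ form a martingale, so the expected conditional variances of its increments sum to $\operatorname{Var}X\le V$.

Suppose that the walker is alive at node $i$ at level $k+1$. Condition further on the branch of probability $\varepsilon_k$, in which it waits for a time $\tau$ and then goes to a node $i'$. Let $\sigma'$ be its remaining lifetime. Up to a constant, the martingale increment equals
$$\phi_i\min(\tau,\sigma')+\mathbf 1_{\{\tau<\sigma'\}}u^k_{i'} .$$
The minimum is exponential with mean $b_i^k$. It is independent of $i'$ and of the event $\{\tau<\sigma'\}$, which has probability $1-b_i^k$. So the variance of the increment is at least $(b_i^k\phi_i)^2+(1-b_i^k)\operatorname{Var}u^k_{i'}$. The expression in large parentheses equals $d_i\operatorname{Var}u^k_{i'}$. This proves (5).

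For (6), let $X'$ be the remaining part of $X$, given that the walker is alive at node $i$ at level $k$. Put $u=u_i^k$. Since $|X'|\le\sigma'$, we have $|u|\le1$. The event $\sigma'\le|u|/2$ has probability at least $|u|/3$, and on it $|X'-u|\ge|u|/2$. Hence $V\ge\nu_i^k\operatorname{Var}X'\ge\nu_i^k|u|^3/12$. $\square$

### B. Uniformity of the surviving walk

Fix $\eta\in(0,1)$ and put $\varrho=V^{1/3}$. For the rest of this section, $V$ is sufficiently small. The threshold for $V$ and the constants in $O(\cdot)$ may depend on $\eta$, the network and the fixed parameters. They do not depend on the schedule, on $K$, or on $\phi\in\mathcal B$.

Set $z_i^k=\nu_i^k/\pi_i\in[0,1]$ and $\bar z_k=\sum_i\nu_i^k$. The sequence $\bar z_k$ is nondecreasing, and $z^K=\mathbf 1$. By Lemma III.1, $\bar z_0<\eta$.

Let $k_0$ be the least index such that $z_i^k\ge\eta$ for all $i$ and all $k_0\le k\le K$. Then $k_0\geq1$. By (6),
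$$\|u^k\|_\infty=O(\varrho)\qquad(k_0\le k\le K).$$
Applying (5) with some $\phi$ such that $|\phi_i|=1$ gives
$$\sum_{k\ge k_0-1}\varepsilon_k(b_i^k)^2=O(V),\qquad\text{and hence}\qquad\kappa^k=O(\varrho)\quad(k\ge k_0-1).\tag{7}$$

Introduce the flows and their divergences
$$J_{ij}^k=\varepsilon_kw_{ij}p_i^kp_j^k(u_i^k-u_j^k),\qquad S_i^k=\sum_jJ_{ij}^k .$$
For $k\ge k_0$, recursion (3) for the reference problem reads
$$d_i(u_i^{k+1}-u_i^k)=-S_i^k+\kappa_i^k\big(d_i\phi_i+O(\varrho)\big).\tag{8}$$

**Lemma III.3.** For $k_0\le k\le K$ and all $i$, we have $z_i^k=\bar z_k+O(\varrho)$. Moreover, $\bar z_{k_0}=\eta+O(\varrho)$.

*Proof.* Killing removes mass at most $\kappa^k$ in the passage from level $k+1$ to level $k$. By reversibility,
$$z^k=P_kz^{k+1}+O(\kappa^k).\tag{9}$$

For a cut $U$, take $\phi=\mathbf 1_U/|U|-\mathbf 1_{U^c}/|U^c|$. Multiply (8) by $\operatorname{sign}\phi_i$. Then sum over $i$ and over an interval of iterations contained in $[k_0,K)$. The left side telescopes to $O(\varrho)$. The flow terms cancel except across the cut, where they total $O(\varrho)\sum_kc_k(U)$. Since $|\phi_i|\ge1/n$, we obtain
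$$\sum_k\kappa^k=O(\varrho)\Big(1+\sum_kc_k(U)\Big).\tag{10}$$

Descending from $K$, divide $[k_0,K)$ into blocks. Close a block as soon as $\sum_kc_k(U)\ge c_0$ holds in it for every cut. Each block, including a final incomplete one, has a cut with $\sum_kc_k(U)\le c_0+n$. By (10), $\sum_k\kappa^k=O(\varrho)$ in each block.

Let $a$ be the value of $\|z^k-\bar z_k\mathbf 1\|_D$ on entering a block. By (2) and (9), this quantity stays below $a+O(\varrho)$ within the block. By Lemma II.2, it is at most $\vartheta a+O(\varrho)$ on leaving a complete block. It is zero at level $K$, so it is $O(\varrho)$ throughout.

Finally, (7) and (9) show that every entry of $z^{k_0-1}$ equals $\bar z_{k_0}+O(\varrho)$. One of these entries is below $\eta$, whereas $\bar z_{k_0}\ge\eta$. $\square$

### C. Flows and activation noise

Put $\omega_k=\sqrt{\bar z_{k+1}}$ and $q_i^k=\varepsilon_k\alpha_i^k$. Call $k\in[k_0,K)$ *regular* if $\max_i\alpha_i^k\le\varrho$, and write $\sum'$ for a sum over regular $k$. Define
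$$M_i=\sum\nolimits'\omega_kq_i^k,\qquad\bar J=\sum\nolimits'\omega_kJ^k,\qquad\bar S_i=\sum_j\bar J_{ij},\qquad M=2\bar d(1-\sqrt\eta).$$

**Lemma III.4.** We have $M_i=M+O(\varrho)$ and $\bar S_i=M\phi_i+O(\varrho)$.

*Proof.* By Lemma III.3, for $k\geq k_0$,
$$\bar z_{k+1}-\bar z_k=\sum_i\nu_i^{k+1}\kappa_i^k=(1+O(\varrho))\frac{\omega_k^2}{n\bar d}\sum_id_i\kappa_i^k .$$
Hence $\sum_{k\ge k_0}\kappa^k=O(1)$. By (7), the increments of $\bar z_k$ are $O(\varrho)$. Comparing a Riemann sum with its integral gives
$$\sum_{k\ge k_0}\omega_k\sum_id_i\kappa_i^k=n\bar d\int_\eta^1z^{-1/2}dz+O(\varrho)=nM+O(\varrho).$$

By (7), the step sizes of the irregular iterations in $[k_0,K)$ sum to $O(V/\varrho^2)=O(\varrho)$. Dropping these iterations therefore changes sums of $\kappa_i^k$ or $S_i^k$ by $O(\varrho)$. On regular iterations, $d_i\kappa_i^k=(1+O(\varrho))q_i^k$. It follows that $\sum_iM_i=nM+O(\varrho)$.

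Multiply (8) by $\omega_k$ and sum over $k\ge k_0$. The weights $\omega_k$ are monotone and bounded, so summation by parts makes the left side $O(\varrho)$. We get
$$\bar S_i=M_i\phi_i+O(\varrho).$$
The $M_i$ do not depend on $\phi$, and $\sum_i\bar S_i=0$. Choosing $\phi_i=1$, $\phi_j=-1$ and all other entries zero gives $M_i-M_j=O(\varrho)$. Both claims follow. $\square$

For a number $a$ and a flow $J$, define the quadratic forms
$$Q_i(J)=\sum_{j:\{i,j\}\in E}\frac{J_{ij}^2}{w_{ij}},\qquad F_i(a,J)=\frac{a^2}{d_i}+Q_i(J)-\frac1{d_i}\Big(\sum_jJ_{ij}\Big)^2 .$$
The Cauchy–Schwarz inequality gives $(\sum_jJ_{ij})^2\le d_iQ_i(J)$. Thus $F_i(a,J)\ge a^2/d_i\ge0$. If $p_i^k=0$, then $q_i^k$ and all $J_{ij}^k$ vanish, and we omit the pair $(i,k)$ from the sums below.

**Lemma III.5.** For every $\phi\in\mathcal B$,
$$\sum_i\sum\nolimits'\frac{\omega_k^2}{p_i^k}F_i(q_i^k\phi_i,J^k)\le(1+O(\varrho))\,\bar\varepsilon n\bar d\,V.$$

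*Proof.* On regular iterations,
$$\nu_i^{k+1}=(1+O(\varrho))\frac{d_i\omega_k^2}{n\bar d},\qquad b_i^k=(1+O(\varrho))\frac{\alpha_i^k}{d_i}=O(\varrho).$$
Substitute these in (5), and use $p_j^k\le1$ and $\varepsilon_k\le\bar\varepsilon$. This yields
$$\sum_i\sum\nolimits'\omega_k^2\Big[\frac{(q_i^k\phi_i)^2}{d_i}+\frac{Q_i(J^k)}{p_i^k}-\frac{(S_i^k)^2}{d_i}\Big]\le(1+O(\varrho))\,\bar\varepsilon n\bar d\,V.\tag{11}$$
Dividing the last term in the bracket by $p_i^k$ only decreases the left side. To divide the first term by $p_i^k$ as well, it suffices to prove
$$\sum_i\sum\nolimits'\Big(\frac1{p_i^k}-1\Big)(q_i^k)^2=O(\varrho^2V).\tag{12}$$
This estimate does not involve $\phi$. We derive it from the variance caused by the random activations.

Fix $\phi\in\mathcal B$ with all $|\phi_i|\ge1/n$. Run Algorithm 1 on the reference problem, and let $Y=\pi^\top x^K$. After multiplication by $\zeta$, its iterates are those of a problem in $\mathcal Q$. Hence $\mathbb EY^2\le\mathcal E^2/\zeta^2=O(V^2)$.

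For $0<p_i^k<1$, put $\Delta_i^k=\mathbb E[Y\mid\xi_i^k=1]-\mathbb E[Y\mid\xi_i^k=0]$. The centered draws are orthogonal, so Bessel's inequality gives
$$\sum_{k,i}p_i^k(1-p_i^k)(\Delta_i^k)^2\le\mathbb EY^2=O(V^2).$$
By (3), the conditional mean of $Y$ given the draws up to iteration $k$ is $\sum_j\nu_j^{k+1}x_j^{k+1}$ plus a constant. The draw $\xi_i^k$ enters the update of node $i$ and the link terms of its neighbors. Therefore
$$p_i^k\Delta_i^k=\beta_iq_i^k(\phi_i-u_i^k)-\sum_j(\beta_i-\beta_j)J_{ij}^k,\qquad\beta_j=\frac{\nu_j^{k+1}}{d_j+\alpha_j^k}.$$
On regular iterations, $\beta_j=\omega_k^2/(n\bar d)+O(\varrho)$ for all $j$, and $\omega_k^2\ge\eta$. It follows that
$$(q_i^k)^2=O\big((p_i^k\Delta_i^k)^2+\varrho^2Q_i(J^k)\big).$$
The bracket in (11) is at least $(1/p_i^k-1)Q_i(J^k)$, so these quantities sum to $O(V)$. Multiplying the last display by $1/p_i^k-1$ and summing gives $O(V^2+\varrho^2V)$. This proves (12). $\square$

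### D. Main result

We now restore a general value of $h$ in the statement.

**Theorem III.6.** Let A2 and A3 hold. For every $\gamma\in(0,1)$ there is a $\delta_0>0$, independent of the schedule and its horizon, with the following property. Every schedule with $\mathcal E(\mathcal Q)\le\delta_0$ has positive loads and satisfies
$$\mathcal E(\mathcal Q)\ \ge\ (1-\gamma)\,\frac{4t\zeta\bar d}{\bar\varepsilon h^2n}\,\mathcal R(N).$$

*Proof.* We continue with the normalization $h=1$. Since $M_i>0$, we have $N_i>0$. The function $\sqrt{F_i}$ is a seminorm. The triangle and Cauchy–Schwarz inequalities give
$$F_i(M_i\phi_i,\bar J)\le N_i\sum\nolimits'\frac{\omega_k^2}{p_i^k}F_i(q_i^k\phi_i,J^k).$$
By Lemma III.5,
$$\sum_i\frac{F_i(M_i\phi_i,\bar J)}{N_i}\le(1+O(\varrho))\,\bar\varepsilon n\bar d\,V.\tag{13}$$
Choosing $|\phi_i|=1$ and using $F_i\ge(M_i\phi_i)^2/d_i$ shows that $1/N_i=O(V)$ for every $i$.

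For general $\phi$, Lemma III.4 gives $F_i(M_i\phi_i,\bar J)=Q_i(\bar J)+O(\varrho)$. So (13) implies
$$2\sum_E\frac{\bar J_{ij}^2}{c_{ij}}=\sum_i\frac{Q_i(\bar J)}{N_i}\le(1+O(\varrho))\,\bar\varepsilon n\bar d\,V .$$
The divergence of $\bar J$ differs from $M\phi$ by a zero-sum vector of size $O(\varrho)$. Route this difference along a fixed spanning tree. Since $1/c_{ij}=O(V)$, the added flow has energy $O(\varrho^2V)$. The triangle inequality for the square root of the energy, together with (1), gives
$$2M^2\,\phi^\top\mathcal L(N)^+\phi\le(1+O(\varrho))\,\bar\varepsilon n\bar d\,V .$$
Maximizing over $\phi$ yields
$$V\ge(1-O(\varrho))(1-\sqrt\eta)^2\,\frac{8\bar d}{\bar\varepsilon n}\,\mathcal R(N).$$
In the original units, $\mathcal E=t\zeta V/(2h^2)$. Choose $\eta$ small, and then $\delta_0$ small. $\square$

## IV. Matching schedules

We give two constructions. The first attains the constant in Theorem III.6 without idling. The second attains the order of the bound for any prescribed distribution of the load. Both are deterministic.

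### A. Decreasing penalty parameters

Translate the solution to $0$ and put $g_i=\nabla f_i(0)$. Then $\sum_ig_i=0$ and $\|g_i\|\le\zeta$. To treat both classes together, set $h=\mu$ for $\mathcal F$ and $L=h+t$ for $\mathcal Q$. In both cases $\frac1n\sum_if_i$ is $h$-strongly convex. Matrices of size $n\times n$ act blockwise, and asymptotic estimates are uniform over the class.

An *exchange iteration* is one with all $\alpha_i^k=0$ and all $p_i^k\in\{0,1\}$. It multiplies the iterate by $P_k$.

The schedules consist of cycles $m=m_0,m_0+1,\dots$, where $m_0$ is a large constant. Cycle $m$ begins with one iteration in which all nodes are active, the step size is $\bar\varepsilon$, and every penalty parameter equals
$$\alpha_m=\frac{2\bar d}{\bar\varepsilon hm}.$$
A fixed number of exchange iterations follows, possibly none. Let $B_m$ be the product of their matrices.

In this section $x^m$ denotes the iterate at the start of cycle $m$. Write $y^m=\sum_i\pi_ix_i^m$ and $e_i^m=x_i^m-y^m$. Let $s^m$ be the increment made in the first iteration of the cycle, and put $P=I-\bar\varepsilon D^{-1}\mathcal L$. By A2 and A3, $P$ contracts vectors of zero $\pi$-mean by a factor $\chi<1$ in the norm $\|\cdot\|_D$.

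The increment satisfies
$$\big(d_iI+\alpha_m\nabla^2f_i(x_i^m)\big)s_i^m=-\bar\varepsilon\big[(\mathcal Le^m)_i+\alpha_m\nabla f_i(x_i^m)\big].\tag{14}$$
Exchange iterations preserve the $\pi$-mean. Summing (14) over $i$ therefore gives
$$y^{m+1}=y^m-\frac2{hnm}\sum_i\Big[\nabla f_i(x_i^m)+\bar\varepsilon^{-1}\nabla^2f_i(x_i^m)s_i^m\Big].\tag{15}$$
For $m\ge2L/h$, a gradient step of length $2/(hm)$ on $\frac1n\sum_if_i$ contracts by the factor $1-2/m$. Thus
$$\|y^{m+1}\|\le\Big(1-\frac2m\Big)\|y^m\|+\frac{2L}{hnm}\sum_i\big(\|e_i^m\|+\|s_i^m\|/\bar\varepsilon\big).\tag{16}$$

**Lemma IV.1.** Define $v^{m_0}=0$ and $v^{m+1}=B_m(Pv^m-D^{-1}g)$. Then the sequence $v^m$ is bounded, and
$$x^m=O(1/m),\qquad e^m=\frac{2\bar d}{hm}v^m+O(m^{-2}).$$

*Proof.* The vector $D^{-1}g$ has zero $\pi$-mean, and $B_m$ is nonexpansive by (2). So $v^m$ is bounded. From (14),
$$e^{m+1}=B_m\Big(Pe^m-\frac{2\bar d}{hm}D^{-1}g\Big)+O\Big(\frac{\|x^m\|}m+\frac1{m^2}\Big).\tag{17}$$
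By (14), (16) and (17), there is a constant $C_1$, independent of $m_0$, such that
$$\begin{aligned}\|y^{m+1}\|&\le(1-2/m)\|y^m\|+C_1\|e^m\|_D/m+C_1(1+\|y^m\|)/m^2,\\ \|e^{m+1}\|_D&\le\chi\|e^m\|_D+C_1(1+\|y^m\|+\|e^m\|_D)/m .\end{aligned}$$
Put
$$\Psi_m=\|y^m\|+\frac{2C_1}{(1-\chi)m}\|e^m\|_D .$$
If $m_0$ is large enough, these inequalities give $\Psi_{m+1}\le(1-\frac3{2m})\Psi_m+O(m^{-2})$. Hence $\Psi_m=O(1/m)$. The second inequality then gives $e^m=O(1/m)$.

By (17), the difference $e^m-\frac{2\bar d}{hm}v^m$ obeys a recursion with contraction factor $\chi$ and forcing $O(m^{-2})$. This proves the last claim. $\square$

A schedule that stops at cycle $m$ ends with $O(\log m)$ exchange iterations in which all nodes are active and the step size is $\bar\varepsilon$. These bring every node within $O(m^{-2})$ of the $\pi$-mean.

### B. Main results

**Theorem IV.2.** Let A2 and A3 hold. There are schedules of horizon $K$, with all nodes active at all iterations, such that as $K\to\infty$,
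$$\mathcal E(\mathcal Q)\le(1+o(1))\,\frac{4t\zeta\bar d}{\bar\varepsilon h^2n}\cdot\frac{\mathcal R(\mathbf 1)}K .$$

*Proof.* Use cycles with no exchange iterations. Then $v^m$ converges geometrically to the solution $v$ of $\bar\varepsilon\mathcal Lv=-g$, $\pi^\top v=0$. By (14) and Lemma IV.1, $s^m=O(m^{-2})$. So (15) becomes
$$y^{m+1}=\Big(1-\frac2m\Big)y^m-\frac{4\bar d}{h^2nm^2}\sum_i(h+t\psi_i)v_i+O(m^{-3}).$$
Multiply by $m(m-1)$ and sum. Since $\psi^\top v=-\zeta\psi^\top\mathcal L^+\phi/\bar\varepsilon$ and $\mathbf 1^\top v$ is linear in $g$, we obtain
$$y^m=\frac1m\Big[\frac{4t\zeta\bar d}{\bar\varepsilon h^2n}\,\psi^\top\mathcal L^+\phi+a^\top g\Big]+o(1/m).$$
Here the vector $a$ does not depend on the problem. Because $\mathbf 1^\top g=0$, we may add a multiple of $\mathbf 1$ to $a$ and assume $a\ge0$.

Perform one more iteration with all nodes active, step size $\bar\varepsilon$, and penalty parameters $n\bar d\,a_i/(\bar\varepsilon m)$. Summing the update over the nodes, as in (15), shows that it changes the $\pi$-mean by $-a^\top g/m+O(m^{-2})$. This cancels the second term.

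Finish with the closing exchange iterations, choosing $m=K-O(\log K)$. The bound follows from $|\psi^\top\mathcal L^+\phi|\le\mathcal R(\mathbf 1)$. $\square$

**Theorem IV.3.** Let A2 and A3 hold, and let $\ell>0$ satisfy $\sum_i\ell_i=n$. There are deterministic schedules, indexed by $m\to\infty$, with
$$\sum_iN_i=(2n+o(1))\,m,\qquad\mathcal E(\mathcal F)\le(C+o(1))\,\frac{L\zeta}{\mu^2}\cdot\frac{\mathcal R(\ell)}{nm}.$$
The constant $C$ depends only on $d_{\min}$, $d_{\max}$ and $\bar\varepsilon$. If $\ell=\mathbf 1$, no node is ever idle.

*Proof.* Let $r=\lceil\max_i\ell_i\rceil$. Each cycle contains $r$ exchange iterations with step size $\bar\varepsilon/2$. For now, choose their active sets independently at random as $\{i:\ell_i\ge rU\}$, where $U$ is uniform on $[0,1]$.

Node $i$ then takes part in $\ell_i$ exchange iterations per cycle on average. The Laplacian $\mathcal L_k$ of an exchange iteration has mean weights $w_{ij}\min(\ell_i,\ell_j)/r$. Hence
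$$\mathbb E\mathcal L_k\succeq\frac{\mathcal L(\ell)}{2r}.$$

We first remove the randomness. In the recursion for $v^m$, the vector entering exchange iteration $k$ has the form $G_kg$. Here $G_k$ is a uniformly bounded $n\times n$ matrix, determined by the earlier active sets and independent of the problem. The sum
$$\sum_kG_k^\top(\mathcal L_k-\mathbb E\mathcal L_k)G_k$$
is a martingale with bounded increments. Over the first $m$ cycles it is therefore $o(m)$ almost surely. Likewise, the total load is $(2n+o(1))m$ almost surely. Fix one realization with both properties.

Write $|v|_1=\sum_id_i\|v_i\|$. By Jensen's inequality, no reversible matrix $P_k$ increases $|v|_1$, and neither does $P$. In the recursion for $v^m$, the first iteration of cycle $j$ increases $\|v\|_D^2$ by at most
$$\frac{2\zeta|v^j|_1+n\zeta^2}{d_{\min}}.$$
By (2), an exchange iteration decreases it by at least $\frac{\bar\varepsilon}2v^\top\mathcal L_kv$. After summing over the cycles up to $m$, we may replace each $\mathcal L_k$ by its mean at a total cost $o(m)$.

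Every vector entering an exchange iteration of cycle $j$ has $|v|_1\ge|v^{j+1}|_1$. By Lemma II.1(c), the decrease attributed to cycle $j$ is then at least
$$\frac{\bar\varepsilon\,|v^{j+1}|_1^2}{32\,d_{\max}^2\,\mathcal R(\ell)}.$$
Let $A_m^2=\frac1m\sum_{j\le m}|v^j|_1^2$. The total decrease cannot exceed the total increase, so
$$A_m^2\le C\,\mathcal R(\ell)\,(\zeta A_m+n\zeta^2)+o(1).$$
Here and below, $C$ denotes a constant of the kind allowed in the statement. With Lemma II.1(b), this gives $A_m\le C\zeta\mathcal R(\ell)+o(1)$.

By (14) and Lemma IV.1, the sum in (16) is at most $C(|v^m|_1+n\zeta)/(\mu m)+O(m^{-2})$. Multiplying (16) by $m(m-1)$, we get
$$m(m-1)\|y^{m+1}\|\le(m-1)(m-2)\|y^m\|+\frac{CL}{\mu^2n}\big(|v^m|_1+n\zeta\big)+O(1/m).$$
Summing, and using the bound on $A_m$ and Lemma II.1(b), yields
$$\|y^m\|\le\frac{CL\zeta\,\mathcal R(\ell)}{\mu^2nm}+o(1/m).$$
The closing exchange iterations complete the schedule. $\square$

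## V. Consequences and examples

Define $\mathcal R^*=\inf\{\mathcal R(\ell):\ell>0,\ \sum_i\ell_i=n\}$.

**Corollary V.1.** Let A2 and A3 hold. Fix the network, and consider schedules for Algorithm 1 with error at most $\delta$, as $\delta\to0$.

(a) On $\mathcal Q$, the least possible value of $\max_iN_i$ is
$$(1+o(1))\,\frac{4t\zeta\bar d}{\bar\varepsilon h^2n}\cdot\frac{\mathcal R(\mathbf 1)}\delta .$$
It is asymptotically attained without idling.

(b) On $\mathcal Q$, the same expression is the least average load among schedules with common probabilities $p_i^k=p_k$. If the weighted network is vertex-transitive, it is the least average load among all schedules.

(c) On $\mathcal F$, the least total load is $\Theta(\zeta\mathcal R^*/\delta)$. With common probabilities, or without idling, it is $\Theta(\zeta\mathcal R(\mathbf 1)/\delta)$. The implied constants depend only on $\mu$, $L$, $d_{\min}$, $d_{\max}$ and $\bar\varepsilon$. Moreover, $1\le\mathcal R(\mathbf 1)/\mathcal R^*\le n$.

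*Proof.* Lemma II.1(a) gives
$$\mathcal R(N)\ge\frac{\mathcal R(\mathbf 1)}{\max_iN_i},\qquad\mathcal R(N)\ge\frac{n\mathcal R^*}{\sum_iN_i}.$$
The first inequality and Theorems III.6 and IV.2 prove (a). Common probabilities give equal loads, which proves the first claim of (b). On a vertex-transitive network, convexity and averaging over the automorphisms give $\mathcal R^*=\mathcal R(\mathbf 1)$, which proves the second.

For (c), embed $\mathcal Q$ in $\mathcal F$ and apply Theorem III.6. Then apply Theorem IV.3, either with $\mathcal R(\ell)\le2\mathcal R^*$ or with $\ell=\mathbf 1$. Finally, $\max_i\ell_i\le n$ implies $\mathcal R^*\ge\mathcal R(\mathbf 1)/n$. $\square$

Part (b) is consistent with the savings simulated in [1]. There the baseline keeps $\alpha$ fixed, whereas here it may decrease $\alpha$.

Since $N_i\le K$, the worst-case error is always $\Omega(1/K)$. Exact convergence is possible within Algorithm 1, by Lemma IV.1, but a linear worst-case rate toward $\bar x^*$ is not.

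**Example: a saving of order $n$.** Let $n\ge6$ be even. Join two complete graphs on $n/2$ nodes by a single bridge, and give every link the weight $1/n$. Take $\theta=0$ and $\bar\varepsilon=1$. Then A3 holds and $d_i\in[1/4,1/2]$, so the constants in Corollary V.1(c) do not depend on $n$.

With $\phi=\pm1$ on the two halves, a flow of size $n/2$ must cross the bridge. By (1), $\mathcal R(\mathbf 1)\ge n^3/4$.

Now give each endpoint of the bridge the load $\ell_i=n/4$, and divide the remaining load equally. Every $\ell_i$ is then at least $1/2$. For any $\phi\in\mathcal B$, let each other node send $\phi_i$ directly to the bridge endpoint in its half, and send the balance across the bridge.

The links used within the halves have conductance at least $1/(2n)$ and carry at most one unit each. The bridge has conductance $1/4$ and carries at most $n/2$. Hence $\mathcal R^*\le2n^2+n^2$, and
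$$\frac{\mathcal R(\mathbf 1)}{\mathcal R^*}\ge\frac n{12}.$$

**Remark: the role of the Hessian scaling.** No analogous $1/\delta$ bound holds for the first order update $x^+=Wx-\alpha_k\nabla F(x)$, where $F(x)=\sum_if_i(x_i)$. Following the idea of [9], alternate one step with $\alpha_k=1/L$ and $r$ steps with $\alpha_k=0$.

Let $y$ be the plain average of the estimates, measured from the solution, and let $e$ be their disagreement. One cycle gives
$$\|y^+\|\le(1-\mu/L)\|y\|+\|e\|,\qquad\|e^+\|\le C\chi_W^{\,r}\,(1+\|y\|+\|e\|),$$
where $\chi_W<1$ is the second largest eigenvalue modulus of $W$. Thus $O(\log(1/\delta))$ cycles with $r=O(\log(1/\delta))$ reach error $\delta$ on $\mathcal F$.

An explicit gradient step is linear in the curvature $h_i$. The DQN step contains the factor $d_i/(d_i+\alpha h_i)$, which is the Laplace transform of a random waiting time. Its variance cannot be removed by additional averaging.

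## VI. Conclusion

We determined the high-accuracy value of idling for single-round DQN under Assumption A3, over all schedules that are fixed in advance and use independent activations. The error is bounded below by a load-dependent effective resistance. On the quadratic class $\mathcal Q$, the bound is attained with its exact constant when every node always works. Idling changes the order of the worst-case total load only by shifting work between nodes, and the resulting gain is of order $\mathcal R(\mathbf 1)/\mathcal R^*$.

The lower bound does not cover a nonzero correction matrix $\mathbb L_k$, step sizes above one, or the undamped full step on bipartite networks. In the first two cases the positive representation (4) is no longer available in general. The exact constant for the total load on general networks also remains open.
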